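# Maximum likelihood below the detection limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of signals that recur at unknown locations in a single measurement of $N$ entries, in any dimension, with Gaussian noise of any known variance. The likelihood of this model is regarded as intractable, and autocorrelation analysis is used in its place. We prove that, asymptotically, nothing is lost. Suppose that the locations follow a smooth, weakly dependent parametric law, and that the model is identifiable with nonsingular Fisher information. Then a weighted fit to autocorrelations of slowly increasing order attains the limiting Cramér–Rao bound of the entire measurement. For almost every parameter, it differs from the exact maximum likelihood estimator by $o(N^{-1/2})$ in probability. When the occurrences are placed by sequential acceptance and rejection, the estimator takes $N^{1+o(1)}$ operations, and we find its covariance explicitly as the noise grows. For $K\ge2$ generic, separated, one-dimensional signals of length at least $6K^2$, this covariance is of order $\sigma^6/N$, and three autocorrelations attain the leading constant.

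## 1 Introduction

This paper concerns a long and noisy measurement in which a few unknown signals occur many times. Bendory, Boumal, Leeb and Singer [4] showed that estimation can remain possible when the noise hides every individual occurrence. Their method computes autocorrelations of the data and then fits the signals to them by least-squares (LS). The problem is now called multi-target detection. Its main motivation is the imaging of small molecules by cryo-electron microscopy (cryo–EM).

Autocorrelations were adopted in [4] for computational reasons: the likelihood is a sum over all arrangements of the occurrences. Later work replaced the likelihood by a product over small patches [14, 15]. Both approaches summarize the data locally, and it was not known how much accuracy this costs. We therefore ask:

*Can autocorrelations estimate the signals as accurately as the full likelihood?*

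We show that they can, at every fixed signal-to-noise ratio (SNR) and in every dimension, as the size $N$ of the measurement grows. We assume that the locations follow a smooth, weakly dependent law with finitely many unknown parameters, and that the model is identifiable with nonsingular information. A stationary version of the accept/reject rule in the experiments of [4] is covered at every density below saturation.

Under these assumptions, an estimator that sees only autocorrelations attains the limiting Cramér–Rao bound. For almost every parameter, the exact maximum likelihood estimator (MLE) is asymptotically normal, the two estimators agree up to $o(N^{-1/2})$, and no method has a smaller local asymptotic minimax risk. For the accept/reject rule, this approximates the MLE in almost linear time, with an error negligible compared with its statistical error. The order and range of the autocorrelations must grow with $N$, and at a general SNR we give no rate for this growth.

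The usual route to such results is to show that the posterior distribution of the hidden variables has short memory. In two or more dimensions this property can fail, even for independent hidden variables [18]. Our argument does not use it, and has two steps. First, the Fisher information is almost superadditive over regions. This forces the score of the whole measurement to be close to a sum of local functions, and hence to a combination of autocorrelations. Second, at a Lebesgue point of the limiting information, the same combination approximates the score at most nearby parameters. It can then be integrated to recover the likelihood.

Section 3 carries out this program. Section 4 treats the accept/reject rule at low SNR, where a fixed order suffices and the optimal covariance is explicit. There we also examine the rate proposed as optimal in [4, Section 5].

## 2 Model and related literature

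Let $\Lambda_n=\{0,\dots,n-1\}^d$ and $N=n^d$. Distances on $\mathbb Z^d$ are measured in the maximum norm. The unknown parameter $\theta$ lies in a compact box $\Theta\subset\mathbb R^p$ with nonempty interior. We observe, on $\Lambda_n$, the stationary field

$$
y[i]=X[i]+\sigma\xi_i,\qquad X[i]=\sum_{u\in\mathbb Z^d}x_\theta(s_u,\rho_u)[i-u]. \tag{2.1}
$$

The label $s_u\in\{0,\dots,K\}$ specifies which signal starts at $u$, with $0$ meaning none. The poses $\rho_u$ are i.i.d. with a fixed law, and the $\xi_i$ are i.i.d. standard Gaussian. The fields $s,\rho,\xi$ are independent, and $\sigma>0$ is known.

The signal $x_\theta(k,\rho)$ is supported on $\Lambda_L$ and vanishes for $k=0$. It is continuously differentiable in $\theta$, and both it and its gradient are uniformly bounded. The law of $s$ may also depend on $\theta$, so the frequencies of the signals need not be known.

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Positive constants $c,C$ may change from line to line, and do not depend on $n$ or $\theta$. We use three assumptions.

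- **(A1) Weak dependence.** For each $\theta$, the field $s$ is a translation-equivariant function of an i.i.d. field $\omega$. Replacing $\omega_j$ by an independent copy changes $s_i$ with probability at most $Ce^{-c|i-j|}$.
- **(A2) Smoothness.** For each cube $B$, the probability mass function $\pi_\theta$ of $s_B$ is continuously differentiable in $\theta$ and has fixed support. For all finite $m$, $\|\nabla\log\pi_\theta(s_B)\|_m\le C_m|B|^{1/2}$.
- **(A3) Identifiability.** Distinct parameters give distinct laws of $y$, and the limiting Fisher information per entry is nonsingular on $\Theta$. This limit exists by Proposition 3.1.

Our main example is *sequential placement*, also known as random sequential adsorption. Each site independently draws a time $U_i$, uniform on $[0,1]$, and an independent proposal $\nu_i\in\{0,\dots,K\}$. The probabilities $\lambda_k(\theta)=\mathbb P(\nu_i=k)$ are positive and continuously differentiable. Nonzero proposals are examined in order of time. A proposal is accepted, so that $s_i=\nu_i$, unless an earlier accepted one lies at distance less than a given integer $D$. All other labels are zero.

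Lemma A.3 shows that this rule is well defined and satisfies (A1) and (A2), with no smallness condition on the density. Taking $D=1$ gives independent labels and allows overlaps.

The *separated model* is sequential placement with $D=2L-1$, no poses, and $\theta=(x_1,\dots,x_K,\lambda_1,\dots,\lambda_K)$. For $d=1$, this is the model simulated in [4], with a prescribed proposal rate in place of a prescribed number of occurrences.

Earlier statistical work on multi-target detection concerns rates. Sample complexity bounds appear in [2], and [1] transfers convergence rates from independent patches to dependent ones. Optimal weighting of a fixed set of autocorrelations was introduced in [20], following the generalized method of moments [11]. We use the same weighting. The new point is the comparison with all functions of the data.

For independent samples, it is known that sufficiently many moments recover the efficiency of the MLE; see [10]. Low SNR expansions of the likelihood and the Fisher information in terms of moments, also for independent samples, were developed in [9, 13]. Theorem 4.1 is a counterpart for one dependent field.

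For $d=1$ and Markovian locations, (2.1) is a hidden Markov model. In that setting, block likelihoods were studied in [19], and asymptotic normality of the MLE was proved in [5] using the forgetting of the conditional chain. For partially observed Gibbs fields, consistency was proved in [6]. Conditions under which a loss of information preserves local asymptotic normality were studied in [16]. We are not aware of an earlier efficiency theorem for (2.1) in dimension two or more that holds at every SNR.

## 3 Autocorrelation analysis and the likelihood

Assumptions (A1) and (A2) are in force throughout this section. Appendix A collects the facts about sums of local functions that we need.

### 3.1 Weighted autocorrelation functions

For a finitely supported multi-index $\alpha$, let $y^\alpha=\prod_i y[i]^{\alpha_i}$, and let $\tau_u$ denote translation by $u$. From each translation class, we keep the multi-index whose support has smallest coordinate zero in every direction. The autocorrelations of order at most $q$ and range $b$ are

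$$
a_y[\alpha]=\frac1{(n-b+1)^d}\sum_{u\in\Lambda_{n-b+1}}\tau_uy^\alpha,\qquad 1\le|\alpha|\le q,\quad \operatorname{supp}\alpha\subset\Lambda_b .
$$

We collect them in a vector $a_y$. Let $a(\theta)=\mathbb E_\theta a_y$, let $G(\theta)$ be the Jacobian of $a$, and let $\Sigma(\theta)=\lim_nN\operatorname{Cov}_\theta(a_y)$. By Lemma A.1, the convergence is uniform and $\Sigma$ is continuous.

The matrix $\Sigma$ is positive definite. Indeed, let $f=\sum c_\alpha y^\alpha$ be a combination of the chosen monomials, of degree $j\ge1$. Given $X$, the degree-$j$ Hermite component of $\sum_{u\in A}\tau_uf$ has variance $|A|\sigma^{2j}\sum_{|\alpha|=j}\alpha!\,c_\alpha^2$.

The information carried by these autocorrelations is $I_{q,b}=G^T\Sigma^{-1}G$. With $\Gamma(f)=\sum_u\operatorname{Cov}(f,\tau_uf)$, it has the variational form

$$
h^TI_{q,b}h=\max_f\big\{2\,\partial_h\mathbb E_\theta f-\Gamma(f)\big\}. \tag{3.1}
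$$

The maximum is over all polynomials of degree at most $q$ in $y_{\Lambda_b}$, since translating a monomial of $f$ changes neither term. In particular, $I_{q,b}$ increases with $q$ and $b$.

### 3.2 The information in the entire measurement

Let $p_\theta$ be the density of $y_{\Lambda_n}$. Its score is $S_n=\nabla\log p_\theta$, and its Fisher information per entry is $F_n=\operatorname{Cov}(S_n)/N$. By Lemma A.2, $F_n$ is uniformly bounded. We compare the score with the statistic

$$
\Delta_n^{q,b}=\sqrt N\,G^T\Sigma^{-1}\big(a_y-a(\theta)\big).
$$

Differentiating $\mathbb E_\theta a_y$ gives $\mathbb E_\theta[a_yS_n^T]=G$. Hence, for fixed $q,b$ and uniformly in $\theta$,

$$
\operatorname{Cov}\big(N^{-1/2}S_n-\Delta_n^{q,b}\big)=F_n-I_{q,b}+o(1). \tag{3.2}
$$

**Proposition 3.1.** *For every $\theta\in\Theta$, the following limits exist and agree:*

$$
I(\theta):=\lim_{q\to\infty}I_{q,q}(\theta)=\lim_{n\to\infty}F_n(\theta).
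$$

*Moreover, $N^{-1/2}S_n$ converges in law to $\mathcal N(0,I(\theta))$, and for all $n\ge2$,*

$$
F_n(\theta)\preceq I(\theta)+C\,\frac{\log n}{n}\,\mathrm{Id}. \tag{3.3}
$$

*Proof.* Fix a unit vector $h$. By (3.2), $h^TI_{q,q}h\le\liminf_nh^TF_nh$. Thus the increasing limit $I$ exists, is bounded, and obeys the same inequality. The equality of the limits will follow from (3.3).

To prove (3.3), we use the score of one block as a sliding statistic. Let $f=b^{-d}h^TS_b$ and $\phi=h^TF_bh$. Then

$$
\mathbb E[f\,h^TS_b]=\phi,\qquad \operatorname{Var}f=b^{-d}\phi,\qquad \|f\|_4\le C.
$$

Apply Lemma A.1(c), with $g$ a large multiple of $\log b$, to obtain

$$
\Gamma(f)^{1/2}\le\Big(\frac{b+L+2g}{b}\Big)^{d/2}\phi^{1/2}+\frac Cb .
$$

Therefore $\Gamma(f)\le\phi+C(\log b)/b$.

The law of $y_{\Lambda_b}$ has Gaussian tails, so there are polynomials $f_j$ converging to $f$ in $L^4$. Then $\partial_h\mathbb Ef_j=\mathbb E[f_jh^TS_b]\to\phi$, and $\Gamma(f_j)\to\Gamma(f)$ by Lemma A.1(b). Now (3.1) gives $h^TIh\ge2\phi-\Gamma(f)$, which is (3.3).

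Finally, $\Delta_n^{q,q}$ converges in law to $\mathcal N(0,I_{q,q})$ by Lemma A.1(b). By (3.2), its mean squared distance from $N^{-1/2}S_n$ tends to $\operatorname{tr}(I-I_{q,q})$. Letting $q\to\infty$ proves the central limit theorem. □

### 3.3 From the score to the likelihood

We call an interior point $\theta\in\Theta$ *regular* if it is a Lebesgue point of $I$. This means that the average of $|I(\theta')-I(\theta)|$ over a ball centered at $\theta$ tends to zero with the radius. Since $I$ is bounded and measurable, almost every parameter is regular.

**Proposition 3.2.** *Let $\theta$ be regular, and let $Z_n(h)=p_{\theta+h/\sqrt N}(y)/p_\theta(y)$. For every $R$,*

$$
\sup_{|h|\le R}\Big|\log Z_n(h)-\frac{h^TS_n(\theta)}{\sqrt N}+\frac12h^TI(\theta)h\Big|\longrightarrow0
$$

*in $\mathbb P_\theta$-probability.*

*Proof.* Fix $q$. Write $\Delta=\Delta_n^{q,q}$ and $I_q=I_{q,q}$, both evaluated at $\theta$, and let $\delta_q=\operatorname{tr}(I(\theta)-I_q)$. For $\theta_v=\theta+v/\sqrt N$, define the residual

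$$
r_n(v)=N^{-1/2}S_n(\theta_v)-\Delta+I_qv .
$$

Under $\mathbb P_{\theta_v}$, the mean of $\Delta$ tends to $I_qv$. Its covariance, and its cross-covariance with $N^{-1/2}S_n(\theta_v)$, both tend to $I_q$. These limits are uniform for $|v|\le R$, because $G$ and $\Sigma$ are continuous. By (3.3),

$$
\mathbb E_{\theta_v}|r_n(v)|^2=\operatorname{tr}\big(F_n(\theta_v)-I_q\big)+o(1)\le\delta_q+e_n(v)+o(1), \tag{3.4}
$$

where $e_n(v)=|\operatorname{tr}(I(\theta_v)-I(\theta))|$. Regularity gives $\int_{|h|\le R}e_n(th)\,dh\to0$ for each $t\in(0,1]$. By bounded convergence, the same holds after integration over $t$.

The bound (3.4) holds under $\mathbb P_{\theta_v}$ and not under $\mathbb P_\theta$. We therefore integrate the density, using the identity

$$
\frac d{dt}\Big[p_{\theta_{th}}\,e^{-th^T\Delta+t^2h^TI_qh/2}\Big]=h^Tr_n(th)\,p_{\theta_{th}}\,e^{-th^T\Delta+t^2h^TI_qh/2}.
$$

On the event $|\Delta|\le T$, the exponential is bounded above and below, independently of $n$ and $q$. Integrating over $t\in[0,1]$ and over this event gives

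$$
\mathbb E_\theta\Big[\mathbf 1_{|\Delta|\le T}\big|Z_n(h)-e^{h^T\Delta-h^TI_qh/2}\big|\Big]\le C_{T,R}\int_0^1\mathbb E_{\theta_{th}}|r_n(th)|\,dt .
$$

By (3.4) and Cauchy–Schwarz, the integral of the right side over $|h|\le R$ has limit superior at most $C_{T,R}\sqrt{\delta_q}$.

We also have $\limsup_n\mathbb P_\theta(|\Delta|>T)\le C/T^2$ and $\mathbb E_\theta|\Delta-N^{-1/2}S_n|^2\to\delta_q$. Let $n\to\infty$, then $q\to\infty$, and then $T\to\infty$. With $Z_n^*(h)=\exp(N^{-1/2}h^TS_n-h^TIh/2)$, we obtain

$$
\int_{|h|\le R}|Z_n(h)-Z_n^*(h)|\,dh\longrightarrow0\quad\text{in probability}. \tag{3.5}
$$

It remains to make the convergence uniform. Fix an integer $m>p$. We have $\mathbb E_\theta Z_n(h)=1$ and, by Lemma A.2,

$$
\mathbb E_\theta\big|\nabla Z_n^{1/m}(h)\big|^m=m^{-m}\,\mathbb E_{\theta_h}\big|N^{-1/2}S_n(\theta_h)\big|^m\le C. \tag{3.6}
$$

By Morrey's inequality, $Z_n^{1/m}$ is bounded in probability in a Hölder norm on the ball. Hence so is $Z_n$, and the same clearly holds for $Z_n^*$. For functions with bounded Hölder norm, convergence in $L^1$ implies uniform convergence. Since $\sup_{|h|\le R}1/Z_n^*(h)$ is bounded in probability, we may take logarithms. □

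### 3.4 An estimator equivalent to maximum likelihood

We now assume (A3) as well. Then there are $q_0$ and $c>0$ such that the autocorrelations $a^0$ of order and range $q_0$ satisfy

$$
|a^0(\theta)-a^0(\theta')|\ge c|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{3.7}
$$

Indeed, the relatively open sets $\{I_{q,q}\succ0\}$ increase and cover $\Theta$. For some $q$, therefore, $G$ has full column rank everywhere, which gives (3.7) for nearby pairs. The remaining pairs form a compact set. Each is distinguished by some moment, since laws with Gaussian tails are determined by their moments. Finitely many moments thus distinguish them all.

The estimator has two stages. The first is an LS fit as in [4]: let $\tilde\theta$ minimize $|a_y^0-a^0(\theta)|$ over $\Theta$. The second is one weighted Gauss–Newton step,

$$
\hat\theta^{q,b}=\tilde\theta+W(\tilde\theta)\big(a_y-a(\tilde\theta)\big),\qquad W=I_{q,b}^{-1}G^T\Sigma^{-1}. \tag{3.8}
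$$

Let $\hat\theta_n^{\rm ML}$ be any measurable global maximizer of the exact likelihood $p_\theta(y)$ over $\Theta$.

**Theorem 3.3.** *Assume (A1)–(A3), with any fixed $d,K,L$ and $\sigma>0$. There is a deterministic sequence $q_n\to\infty$ such that $\hat\theta_n=\hat\theta^{q_n,q_n}$ has the following properties.*

- ***Accuracy:*** *For every $\theta\in\Theta$,*
$$
\sqrt N(\hat\theta_n-\theta)=I(\theta)^{-1}N^{-1/2}S_n(\theta)+o_P(1),
$$
*and this converges in law to $\mathcal N(0,I(\theta)^{-1})$.*
- ***Equivalence to the MLE:*** *For every regular $\theta$, and hence for almost every $\theta$,*
$$
\sqrt N\big(\hat\theta_n-\hat\theta_n^{\rm ML}\big)\longrightarrow0\quad\text{in probability}.
$$
- ***Complexity:*** *The required autocorrelations take $N^{1+o(1)}$ operations. Under sequential placement, a randomized version of $\hat\theta_n$ with both properties above takes $N^{1+o(1)}$ expected operations in total. Here real arithmetic, random draws, and evaluations of $x_\theta$ and $\lambda_k(\theta)$ have unit cost.*

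*Proof.* See Appendix B. □

**Corollary 3.4.** *In the setting of Theorem 3.3, let $\theta$ be regular. Let $w\ge0$ be continuous, with convex and symmetric sublevel sets. Every sequence of estimators $T_n$ satisfies*

$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le R/\sqrt N}\mathbb E_{\theta'}\,w\big(\sqrt N(T_n-\theta')\big)\ \ge\ \mathbb E\,w\big(\mathcal N(0,I(\theta)^{-1})\big).
$$

*If $w$ is bounded, equality holds for $T_n=\hat\theta_n$.*

*Proof.* Propositions 3.1 and 3.2 establish local asymptotic normality. Under that hypothesis, the inequality is the Hájek–Le Cam theorem [21, Theorem 3.11.5]. For bounded $h_n$ and $\theta'=\theta+h_n/\sqrt N$, Theorem 3.3 and Le Cam's third lemma show that $\sqrt N(\hat\theta_n-\theta')$ converges in law to $\mathcal N(0,I(\theta)^{-1})$ under $\mathbb P_{\theta'}$. This gives equality. □

In the separated model, all the assumptions can be verified for any number of signals. Let $e=(L-1,\dots,L-1)$.

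**Proposition 3.5.** *In the separated model, suppose that $x_k[0]x_k[e]\ne0$ throughout $\Theta$, and that different signals range over disjoint sets. Then (A1)–(A3) hold.*

*Proof.* See Appendix D. □

The disjointness condition fixes the labeling of the signals. It holds on a small enough box around any $K$ distinct signals.

## 4 The low SNR regime

Far below the detection limit, the order of the autocorrelations need not grow. Let $\kappa_\alpha(\theta)$ be the joint cumulant of the clean entries $X[i]$, taken with multiplicities $\alpha_i$. Define

$$
J_j(\theta)=\sum_{|\alpha|=j}\frac{\nabla\kappa_\alpha\,\nabla\kappa_\alpha^T}{\alpha!},
$$

where the sum is over translation classes. These matrices do not depend on $\sigma$. The sum $J_1+\dots+J_q$ is nonsingular exactly when the clean autocorrelations of order at most $q$ have an injective differential. In this section, the limit $N\to\infty$ is taken before the limit $\sigma\to\infty$.

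**Theorem 4.1.** *Under sequential placement, the series $J_j$ converge. Fix $\theta$ and $q$ with $J_1+\dots+J_q\succ0$, and let $b=40q\lceil\log^2\sigma\rceil+1$. As $\sigma\to\infty$,*

$$
(1-o(1))\sum_{j=1}^q\frac{J_j}{\sigma^{2j}}\ \preceq\ I_{q,b}\ \preceq\ I\ \preceq\ (1+o(1))\sum_{j=1}^q\frac{J_j}{\sigma^{2j}} .
$$

*Suppose that $q$ is the smallest such order, and let the columns of $P$ be a basis of $\ker(J_1+\dots+J_{q-1})$. Then both $\sigma^{-2q}I^{-1}$ and $\sigma^{-2q}I_{q,b}^{-1}$ converge to*

$$
V=P(P^TJ_qP)^{-1}P^T .
$$

*Proof.* See Appendix C. □

**Corollary 4.2.** *Consider the separated model with $d=1$, and signals outside a proper algebraic subset.*

- *If $K\ge2$ and $L\ge6K^2$, the smallest order in Theorem 4.1 is $q=3$.*
- *If $K=1$, it is $q=2$.*

*In both cases, the block of $V$ corresponding to the signals is nonzero.*

*Proof.* See Appendix D. □

Two comments follow. First, the number $M$ of occurrences is proportional to $N$. For mixtures as in the corollary, the rate $\sigma^6/M$ proposed in [4] is therefore the correct one, and three weighted autocorrelations attain its leading constant. Along any sequence of noise levels, Corollary 3.4 supplies the matching lower bound for almost every $\theta$. Unlike [4], we also use lags beyond $L$.

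Second, for a single generic signal the asymptotic variance is only of order $\sigma^4/M$. The third autocorrelation then serves to choose among finitely many solutions of the second-order equations.

## 5 Open questions

Outside the low SNR regime, our results are not quantitative. Inequality (3.3) is one-sided, and we do not know how quickly $I_{q,q}$ approaches $I$. The constants in the running time may also be very large as functions of $L$ and $p$. Bounds of this kind are needed before the estimator can be recommended at a given sample size.

We do not know whether every interior parameter is regular in the separated model. At a nonregular point, the estimator still attains the limiting Cramér–Rao bound, but we make no claim about the MLE.

Finally, a likelihood requires a law for the locations, and we took this law to be parametric. The method of [4] applies to arbitrary separated locations. The best variance available without a model for them is not determined here.

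## 6 Connection with the cryo–EM problem

Model (2.1) contains an idealized micrograph of the kind studied in [3]. Take $d=2$, let the poses be random rotations, and let $x_\theta(k,\rho)$ be the sampled projection of the $k$th conformation, expanded in a finite basis. A known, finitely supported point spread function can be included in $x_\theta$.

Under (A1) and (A2), Propositions 3.1 and 3.2 apply with no further hypothesis. Thus the autocorrelations of a large micrograph carry all of its Fisher information per pixel, whether or not the particles can be picked. Theorem 3.3 also requires (A3), after the orientation and handedness of the molecule have been fixed. We do not prove (A3) for cryo–EM. Whenever it holds, Corollary 3.4 applies to every reconstruction method, including those that begin with particle picking.

## A Local functions and scores

Let $\zeta_i=(\omega_i,\rho_i,\xi_i)$. A random variable is *local on* a cube $B$ if it is a function of $(\zeta_i,s_i)_{i\in B}$. A function of $y_{\Lambda_b}$ is local on a cube of side $b+L-1$. The first lemma follows the approach of [7].

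**Lemma A.1.** *Assume (A1). Let $f$ have finite moments and be local on a cube $B$ of side $b$.*

*(a) For finite $A\subset\mathbb Z^d$ and $m\ge2$,*
$$
\Big\|\sum_{u\in A}(\tau_uf-\mathbb Ef)\Big\|_m\le C_mb^{2d}|A|^{1/2}\|f\|_{2m}.
$$

*(b) We have $|\operatorname{Cov}(f,\tau_uf)|\le C_b\|f\|_4^2e^{-c|u|}$. The sum $N^{-1/2}\sum_{u\in\Lambda_n}(\tau_uf-\mathbb Ef)$ converges in law to $\mathcal N(0,\Gamma(f))$, and its variance tends to $\Gamma(f)$. In particular, $\Gamma^{1/2}$ is a seminorm bounded by $Cb^{2d}\|\cdot\|_4$.*

*(c) For every integer $g\ge0$,*
$$
\Gamma(f)^{1/2}\le(b+2g)^{d/2}(\operatorname{Var}f)^{1/2}+Cb^{2d}e^{-cg}\|f\|_4 .
$$

*Proof.* Order $\mathbb Z^d$ lexicographically, and set

$$
\Pi_jf=\mathbb E[f\mid\zeta_i,\ i\le j]-\mathbb E[f\mid\zeta_i,\ i<j].
$$

These are mutually orthogonal projections, and $f-\mathbb Ef=\sum_j\Pi_jf$. The identity is clear for functions of finitely many inputs, and extends to $L^2$ by density.

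Let $f^{(j)}$ result from resampling $\zeta_j$. By Jensen's inequality, Hölder's inequality and (A1),

$$
\|\Pi_jf\|_m\le\|f-f^{(j)}\|_m\le2\|f\|_{2m}\big(Cb^de^{-c\operatorname{dist}(j,B)}\big)^{1/(2m)}. \tag{A.1}
$$

By Burkholder's inequality, the square of the left side of (a) is at most

$$
C_m\sum_j\Big(\sum_{u\in A}\|\Pi_{j-u}f\|_m\Big)^2\le C_m|A|\Big(\sum_j\|\Pi_jf\|_m\Big)^2 .
$$

Together with (A.1), this proves (a).

Orthogonality gives $|\operatorname{Cov}(f,\tau_uf)|\le\sum_j\|\Pi_jf\|_2\|\Pi_{j-u}f\|_2$. This implies the covariance bound and the convergence of variances. If $\Gamma(f)=0$, the limit in law is immediate. Otherwise it follows from [7, Theorem 1], which gives the central limit theorem for a function of an i.i.d. field when $\sum_j\|f-f^{(j)}\|_2<\infty$ and the variances of the partial sums diverge.

Summing the covariance bound over $u$ gives $\Gamma(f)^{1/2}\le\sum_j\|\Pi_jf\|_2$. For (c), apply Cauchy–Schwarz to the $(b+2g)^d$ sites within distance $g$ of $B$, and (A.1) to the others. □

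**Lemma A.2.** *Assume (A2). The density $p_\theta$ is positive and continuously differentiable in $\theta$, and $\|S_n\|_m\le C_m\sqrt N$. For every polynomial $f$ in $y_{\Lambda_n}$, we have $\nabla\mathbb E_\theta f=\mathbb E_\theta[fS_n]$.*

*Proof.* Let $B=\Lambda_n-\Lambda_L$. The density is a mixture, over $s_B$ and $\rho_B$, of Gaussians whose means have bounded values and gradients. We may therefore differentiate under the integral, and obtain

$$
S_n=\mathbb E\Big[\nabla\log\pi_\theta(s_B)+\sigma^{-1}\sum_{i\in\Lambda_n}\xi_i\nabla X[i]\ \Big|\ y_{\Lambda_n}\Big]. \tag{A.2}
$$

The first term is controlled by (A2). Given $s$ and $\rho$, the second is a centered Gaussian of variance $O(N)$. Conditional expectation does not increase $L^m$ norms. □

**Lemma A.3.** *Sequential placement is well defined and satisfies (A1) and (A2).*

*Proof.* A *descending path* is a sequence of sites with decreasing times, in which consecutive sites are at distance less than $D$. The probability that such a path with $m$ steps starts at a given site is at most $(2D)^{dm}/m!$. Hence the set $\mathcal D_i$ of sites reachable from $i$, including $i$, is finite, and its radius has an exponential tail.

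The label $s_i$ is determined recursively on $\mathcal D_i$. If resampling $\omega_j=(U_j,\nu_j)$ changes $s_i$, then $j\in\mathcal D_i$ before or after the resampling. This gives (A1).

Let $\mathcal D=\bigcup_{i\in B}\mathcal D_i$. This set depends only on the times, and its size has $L^m$ norm at most $C_m|B|$. Given the times, $s_B$ is a function of the proposals in $\mathcal D$, so its support does not depend on $\theta$. The gradients of its conditional probabilities are bounded by $C|\mathcal D|$. Dominated convergence yields

$$
\nabla\log\pi_\theta(s_B)=\mathbb E\Big[\sum_{j\in\mathcal D}\nabla\log\lambda_{\nu_j}\ \Big|\ s_B\Big]. \tag{A.3}
$$

Given the times, the summands are independent, centered and bounded. Their sum thus has $L^m$ norm at most $C_m|B|^{1/2}$, which proves (A2). □

## B Proof of Theorem 3.3

**Accuracy.** By (3.7), $|\tilde\theta-\theta|\le(2/c)|a_y^0-a^0(\theta)|=O_P(N^{-1/2})$, uniformly in $\theta$. Fix $q\ge q_0$. The matrices $W$ and $G$ are uniformly continuous, and $WG=\mathrm{Id}$. Expanding (3.8) gives, again uniformly,

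$$
\sqrt N(\hat\theta^{q,q}-\theta)=I_{q,q}^{-1}\Delta_n^{q,q}+o_P(1). \tag{B.1}
$$

Choose a strictly increasing sequence $n_q$ such that two conditions hold for all $n\ge n_q$ and all $\theta$. The remainder in (B.1) exceeds $1/q$ with probability at most $1/q$, and the remainder in (3.2) has norm at most $1/q$. Let $q_n\to\infty$ satisfy $n_{q_n}\le n$ for large $n$. By Proposition 3.1,

$$
\mathbb E_\theta\big|\Delta_n^{q_n,q_n}-N^{-1/2}S_n\big|^2\le\operatorname{tr}(F_n-I_{q_n,q_n})+p/q_n\longrightarrow0 .
$$

Since $I_{q_n,q_n}^{-1}\to I^{-1}$, the first claim follows. Any slower sequence tending to infinity works as well.

**Equivalence to the MLE.** We first show that $\hat h=\sqrt N(\hat\theta_n^{\rm ML}-\theta)$ is bounded in probability. The use of a root of the likelihood ratio, here and in (3.6), follows [12].

Let $\mathcal E$ be the event $\sqrt N|a_y^0-a^0(\theta)|\le T$. For $\theta_h\in\Theta$ and $|h|\ge2T/c$, inequality (3.7) and Lemma A.1(a) give

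$$
\mathbb P_{\theta_h}(\mathcal E)\le\mathbb P_{\theta_h}\big(\sqrt N|a_y^0-a^0(\theta_h)|\ge c|h|/2\big)\le C|h|^{-2p-2}.
$$

Fix $m>p$. Changing measure as in (3.6), and using Cauchy–Schwarz, we get

$$
\mathbb E_\theta\Big[\mathbf 1_{\mathcal E}\big(Z_n(h)+|\nabla Z_n^{1/m}(h)|^m\big)\Big]\le C\,\mathbb P_{\theta_h}(\mathcal E)^{1/2}\le C|h|^{-p-1}.
$$

For large $n$, tile $\sqrt N(\Theta-\theta)$ by boxes with sides between $1$ and $2$. On each box, the Sobolev inequality gives $\sup Z_n\le C\int(Z_n+|\nabla Z_n^{1/m}|^m)$. Summing over the boxes that meet $\{|h|\ge R\}$ yields

$$
\mathbb E_\theta\Big[\mathbf 1_{\mathcal E}\sup_{|h|\ge R}Z_n(h)\Big]\le C/R
$$

for all $R$ that are large in terms of $T$. Since $Z_n(\hat h)\ge Z_n(0)=1$, we conclude that $\mathbb P_\theta(|\hat h|\ge R)\le C/T^2+C/R$.

Now let $\theta$ be regular, and set $h^*=I^{-1}N^{-1/2}S_n$. Both $\hat h$ and $h^*$ are bounded in probability. With probability tending to one, $\theta_{h^*}\in\Theta$, and Proposition 3.2 gives

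$$
0\le\log Z_n(\hat h)-\log Z_n(h^*)=-\tfrac12(\hat h-h^*)^TI(\hat h-h^*)+o_P(1).
$$

Hence $\hat h-h^*\to0$ in probability. Together with the first claim, this proves the second.

**Complexity.** For fixed $q$, the autocorrelations cost $O(N)$ operations. Under sequential placement, we evaluate the model quantities by simulation, as in [17]. By the proof of Lemma A.3, exploring descending paths samples $y$ on a cube in expected time linear in its volume, up to logarithmic factors.

At any given parameter, average the monomials over $\lceil N\log^2N\rceil$ independent samples. The result $\tilde a$ approximates $a$ with mean squared error $O(1/(N\log^2N))$.

We replace the LS stage by a grid search. Put $r_j=2^{-j}\operatorname{diam}\Theta$ and choose any $\theta_0\in\Theta$. Let $\theta_{j+1}$ minimize $|\tilde a^0-a_y^0|$ over a $\delta r_j$-net of $\{\theta'\in\Theta:|\theta'-\theta_j|\le r_j\}$, where $\delta$ is a small constant. Stop when $r_j\le N^{-1/2}$. This takes $O(\log N)$ evaluations.

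Let $\epsilon$ be $|a_y^0-a^0(\theta)|$ plus the largest simulation error. By Chebyshev's inequality and a union bound, $\epsilon=O_P(N^{-1/2})$. If $|\theta_j-\theta|\le r_j$, then (3.7) gives

$$
c|\theta_{j+1}-\theta|\le C\delta r_j+2\epsilon .
$$

With $\delta=c/(4C)$, we get $|\theta_{j+1}-\theta|\le r_{j+1}$ as long as $r_j\ge8\epsilon/c$. After the first $j$ at which this fails, the iterates move by at most $2r_j$ in total. The output $\tilde\theta$ is therefore within $O_P(N^{-1/2})$ of $\theta$.

In (3.8), replace $a$ by $\tilde a$, and replace $G$ by difference quotients of $\tilde a$ with step $N^{-1/4}$. Replace $\Sigma$ by the rescaled sample covariance of the autocorrelations of $\lceil\sqrt N\rceil$ simulated cubes, each of volume about $\sqrt N$. Uniformly in $\theta$, the three errors are $o_P(N^{-1/2})$, $o_P(1)$ and $o_P(1)$. Thus (B.1) still holds.

The expected cost is at most $C_qN(\log N)^C$. Slowing $q_n$ so that $C_{q_n}\le\log N$ for large $n$ completes the proof. □

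## C Proof of Theorem 4.1

Constants in this appendix may depend on $q$, but not on $\sigma$. Put $\eta=1/\sigma$ and $z=\eta y=\xi+\eta X$.

For $\ell\ge L$, let $s_i^{(\ell)}$ be the label obtained by running the placement rule only within distance $\ell$ of $i$. It equals $s_i$ outside an event of probability $Ce^{-c\ell}$ that depends only on the times. The corresponding clean entry $X^{(\ell)}[i]$ depends only on inputs within distance $2\ell$ of $i$.

**Step 1: convergence of the series.** If $|\alpha|\le q$ and the support of $\alpha$ has diameter greater than $4q\ell$, the support splits into two groups at distance greater than $4\ell$. The cumulant of $X^{(\ell)}$ then vanishes for all $\theta$.

The moments of $X$ and $X^{(\ell)}$ of order at most $q$ differ by $O(e^{-c\ell})$, and so do their gradients. Indeed, given the times, these moments agree for all $\theta$ outside an event of probability $Ce^{-c\ell}$. Their conditional gradients are bounded by $C|\mathcal D|$, where $\mathcal D$ is a union of boundedly many sets $\mathcal D_i$. Consequently,

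$$
|\nabla\kappa_\alpha|\le Ce^{-c\operatorname{diam}(\operatorname{supp}\alpha)}. \tag{C.1}
$$

Hence the series $J_j$ converge. From now on, let $\ell=\lceil\log^2\sigma\rceil$ and $r=10q\ell$, so that $b=4r+1$. We may assume $\ell\ge L+D$.

**Step 2: the information in the autocorrelations.** The cumulant of $z$ with index $\alpha$ equals $\mathbb Ez^\alpha$ plus a polynomial in lower moments. Linearize this expression at $\theta$. This gives a polynomial $A_\alpha(z)=z^\alpha+\text{lower terms}$ such that, with its coefficients held fixed,

$$
\nabla\mathbb E_\theta A_\alpha=\eta^{|\alpha|}\nabla\kappa_\alpha .
$$

Up to constants and translations of monomials, the $A_\alpha$ form a basis for the polynomials in (3.1).

When $\eta=0$, the polynomial $A_\alpha$ is the Hermite polynomial $\mathrm{He}_\alpha$ up to a constant. To see this, note that linearizing $\log\mathbb Ee^{\langle t,z\rangle}$ at the standard Gaussian law produces the generating function $e^{\langle t,z\rangle-|t|^2/2}$. Since $X$ is bounded, $A_\alpha(z)-\mathrm{He}_\alpha(\xi)$ is a constant plus a term of size $O(\eta)$ in $L^4$.

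The functions $\mathrm{He}_\alpha(\xi)/\sqrt{\alpha!}$ are orthonormal for $\Gamma$, and there are at most $b^C$ of them. By Lemma A.1(b), the Gram matrix of the $A_\alpha/\sqrt{\alpha!}$ is $\mathrm{Id}+O(b^C\eta)$. Hence, in the positive semidefinite order,

$$
I_{q,b}=(1+o(1))\sum_{|\alpha|\le q,\ \operatorname{supp}\alpha\subset\Lambda_b}\eta^{2|\alpha|}\,\frac{\nabla\kappa_\alpha\nabla\kappa_\alpha^T}{\alpha!}. \tag{C.2}
$$

**Step 3: a local representation of the score.** We aim to prove

$$
I\preceq I_{q,b}+\ell^C\eta^{2q+2}\,\mathrm{Id}. \tag{C.3}
$$

Fix a unit vector $h$, and let

$$
t=\partial_h\log\lambda_{\nu_0}+\eta\big(z[0]-\eta X[0]\big)\partial_hX[0].
$$

The translates of $t$ are centered and uncorrelated. By (A.2) and (A.3), $h^TS_n$ is the conditional expectation of $\sum_{u\in\Lambda_n}\tau_ut$ given the data, plus a contribution from $\mathcal D\setminus\Lambda_n$. The latter set has expected size $O(n^{d-1})$, so this contribution is $o(\sqrt N)$ in $L^2$.

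Let $B_r$ be the cube of radius $r$ centered at zero. Let $\Omega$ be the event that no descending path contained in $B_{4r}\setminus B_r$ has endpoints at distance $\ell$ or more. Then $\mathbb P(\Omega^c)\le Cr^de^{-c\ell}$.

On $\Omega$, whatever the inputs in $B_r$, no descending path enters $B_r$ from outside $B_{r+3\ell}$. Similarly, no descending path from $B_{3r}$ leaves $B_{4r}$. Thus $X$ outside $B_{2r}$ does not depend on the inputs in $B_r$, and $X$ on $B_{2r}$ depends only on the inputs in $B_{4r}$.

Let $\langle\cdot\rangle$ denote the prior average over $(\omega_i,\rho_i)_{i\in B_r}$, with $z$ and all other times, proposals and poses held fixed. Define

$$
H=\sum_{i\in B_{2r}}\Big(\eta z[i]X[i]-\tfrac12\eta^2X[i]^2\Big),\qquad
\tilde t=\mathbf 1_\Omega\frac{\langle te^H\rangle}{\langle e^H\rangle}+\mathbf 1_{\Omega^c}\,t .
$$

Suppose that the observed region contains $B_{2r}$. By Bayes' rule, on $\Omega$ the ratio is the conditional expectation of $t$ given the data and $(\omega_i,\rho_i)_{i\notin B_r}$. The event $\Omega$ is determined by these variables. Therefore $t$ and $\tilde t$ have the same conditional expectation given the data. In addition, $\tilde t$ is local on $B_{4r}$.

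**Step 4: polynomial approximation.** Expand the ratio in $\eta$ to order $q$, with $z$ held fixed. Its derivatives are finite combinations of joint cumulants of derivatives of $t$ and $H$, under a tilted probability measure. Each of these variables is bounded by $C(r^d+\sum_{i\in B_{2r}}|z[i]|)$. The Taylor remainder therefore has $L^4$ norm at most $\ell^C\eta^{q+1}$.

The Taylor polynomial has degree at most $q$ in $z$, since each factor of $z$ carries a factor of $\eta$. Its coefficients are combinations of at most $\ell^C$ cumulants under $\langle\cdot\rangle$. Each cumulant involves one of the variables $\partial_h\log\lambda_{\nu_0}$, $\partial_hX[0]$ and $X[0]\partial_hX[0]$, together with at most $q$ variables $X[i]$ or $X[i]^2$.

These cumulants are almost deterministic. First replace $s$ by $s^{(\ell)}$, which changes each of them by $O(e^{-c\ell})$ in $L^8$. If the sites involved split into two groups at distance greater than $4\ell$, the new cumulant vanishes. Otherwise all the sites are within $4q\ell$ of zero. All relevant inputs then lie in $B_r$, and the new cumulant is a constant.

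Since $\ell^Ce^{-c\ell}=o(\eta^{q+1})$, this replacement and the event $\Omega^c$ are both negligible. We conclude that

$$
\tilde t=f+\mathcal R,\qquad\|\mathcal R\|_4\le\ell^C\eta^{q+1}.
$$

Here $f$ is a deterministic polynomial of degree at most $q$ in $y_{B_{2r}}$, and $\mathcal R$ is local on $B_{4r}$. By Lemma A.1(b), $\Gamma(\mathcal R)\le\ell^C\eta^{2q+2}$.

Let $A$ be the set of $u$ with $u+B_{2r}\subset\Lambda_n$. For fixed $\sigma$, it omits $o(N)$ sites of $\Lambda_n$. Step 3 gives

$$
h^TS_n-\sum_{u\in A}\tau_uf=\mathbb E\Big[\sum_{u\in A}\tau_u\mathcal R\ \Big|\ y_{\Lambda_n}\Big]+o(\sqrt N)\quad\text{in }L^2 .
$$

Take variances, divide by $N$, and let $n\to\infty$. Since conditional expectation does not increase variance,

$$
h^TIh-2\,\partial_h\mathbb E_\theta f+\Gamma(f)\le\Gamma(\mathcal R).
$$

With (3.1), this proves (C.3).

**Step 5: conclusion.** By hypothesis, $\sum_{j\le q}\eta^{2j}J_j\succeq c\eta^{2q}\mathrm{Id}$. The error in (C.3) is $o(\eta^{2q})$. By (C.1), so is the sum of the terms omitted from (C.2). This proves the first assertion.

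For the second, put $Q_\sigma=J_q+\sum_{j<q}\sigma^{2(q-j)}J_j$, and recall that

$$
v^TQ_\sigma^{-1}v=\max_h\{2v^Th-h^TQ_\sigma h\}.
$$

The maximizers are bounded, and their limit points lie in $\ker(J_1+\dots+J_{q-1})$. The maximum thus converges to the maximum of $2v^Th-h^TJ_qh$ over that kernel, which is $v^TVv$. □

## D The separated model

Let $\lambda=\sum_{k\ge1}\lambda_k$ and $\beta_k=\mathbb P(s_0=k)$. Given the occupied sites, the labels are independent with probabilities $\lambda_k/\lambda$. Hence $\beta_k=\beta(\lambda)\lambda_k/\lambda$, where $\beta(\lambda)$ is the total density.

The occupied set has the same law as when every site proposes at a uniform time and the process stops at time $\lambda$. A proposal at time $t$ is accepted with probability at least $(1-t)^{(2D)^d}$. Thus $\beta'(\lambda)>0$, and the map from $(\lambda_k)$ to $(\beta_k)$ is injective with invertible differential. We may therefore use the $\beta_k$ as parameters.

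*Proof of Proposition 3.5.* By Lemma A.3, only (A3) remains. We use the extreme entries of the signals, as in [4, Proposition 3.1]. By separation, $X[0]X[e]\ne0$ exactly when an occurrence starts at zero. For every polynomial $f$ on $\mathbb R^{\Lambda_L}$,

$$
\mathbb E\big[X[0]X[e]f(X_{\Lambda_L})\big]=\sum_kw_kf(x_k),\qquad w_k=\beta_kx_k[0]x_k[e]\ne0 .
$$

Since $\sigma$ is known, the left side is a known affine function of the expected autocorrelations of $y$. Polynomials of degree $2K-1$ interpolate arbitrary values on $2K$ points. They therefore determine the atoms $x_k$ and the weights $w_k$, and hence $\theta$.

Suppose that a tangent vector annihilates all these expressions. Take $f(v)=g(v)\prod_{l\ne k}|v-x_l|^2$ with $g$ affine. The choices with $g(x_k)=0$ give $\dot x_k=0$, and then $g=1$ gives $\dot w_k=0$. Thus $I\succeq I_{2K+1,L}\succ0$. □

*Proof of Corollary 4.2.* At lags below $L$, the clean autocorrelations are the mixtures, with weights $\beta_k$, of the aperiodic autocorrelations of the $x_k$; see [4, Section 3.3].

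Let $K\ge2$. The first two moments of $X$, at all lags, depend only on $\lambda$, $\sum\lambda_kx_k$ and $\sum\lambda_kx_kx_k^T$. With $t=\lambda_1/(\lambda_1+\lambda_2)$, write

$$
x_1=\mu+\sqrt{\tfrac{1-t}{t}}\,v,\qquad x_2=\mu-\sqrt{\tfrac{t}{1-t}}\,v .
$$

Varying $t$, with $\mu$, $v$ and $\lambda_1+\lambda_2$ fixed, preserves all three quantities. If $x_1\ne x_2$, this gives a vector in $\ker(J_1+J_2)$ with a nonzero signal component.

It remains to show that three orders give an injective differential. Its rank does not depend on the positive weights $\beta_k$, and its minors are polynomials in the signals, so one example suffices. Choose a prime $\varpi\in(K,2K]$ and let $m_k=2\varpi k+(k^2\bmod\varpi)$ for $0\le k\le K$. These integers lie in $[0,6K^2)$, and their nonzero differences are distinct [8]. Take $x_k=\delta_0+\delta_{m_k}$ and unit weights, and consider a vector $(\dot x_k,\dot\beta_k)$ in the kernel.

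For $j\notin\{m_0,\dots,m_K\}$, the autocorrelation indexed by the triple $\{0,m_k,j\}$ gives $\dot x_k[j]=0$. For distinct $k,l\ge1$, the triple $\{m_k,m_k,m_l\}$ then gives $\dot x_k[m_l]=0$. Finally, the pair $\{0,m_k\}$ and the triples $\{0,0,m_k\}$ and $\{0,m_k,m_k\}$ give

$$
\begin{aligned}
\dot\beta_k+\dot x_k[0]+\dot x_k[m_k]&=0,\\
\dot\beta_k+2\dot x_k[0]+\dot x_k[m_k]&=0,\\
\dot\beta_k+\dot x_k[0]+2\dot x_k[m_k]&=0 .
\end{aligned}
$$

The kernel is therefore trivial, and $q=3$.

Now let $K=1$, and write $x(\zeta)=\sum_ix[i]\zeta^i$. The first two autocorrelations give $\beta x(1)$ and $\beta x(\zeta)x(1/\zeta)$. If $x(1)\ne0$, a vector in the kernel has $\dot\beta=0$, and hence

$$
x(\zeta)\dot x(1/\zeta)+\dot x(\zeta)x(1/\zeta)=0 .
$$

A generic $x$ has degree $L-1$ and is coprime to its reversal. Then $\dot x$ is a real multiple of $x$, and the equation forces $\dot x=0$. Since $J_1$ has rank one and $p\ge2$, we get $q=2$. A change in $\beta$ alone changes the mean, so every nonzero vector in $\ker J_1$ has a nonzero signal component.

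In both cases, the range of $V$ is $\ker(J_1+\dots+J_{q-1})$, and it contains a vector with a nonzero signal component. Since $V$ is positive semidefinite, its signal block is nonzero. □
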